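# The Shape of the Influence Spectrum: Which Curves Occur, and Which Can Be Told Apart

Claude

*Autonomous unpublished manuscript*

The influence spectrum of a social network lists the maximum influence of $k$ seeds as $k$ varies. Its purpose is to compare budgets. However, a factor $1-1/e$ guarantee on each value cannot even tell whether doubling the budget doubles the influence or adds nothing. We ask which shapes a spectrum can have, and what can be learned about its shape in polynomial time.

We show that, up to scaling and limits, the possible first $K$ values of a spectrum form an explicit polyhedral cone. The cone is the same for the Linear Threshold (LT) model, the Independent Cascade (IC) model and all monotone submodular functions. We then prove a dichotomy for fixed questions about the normalized spectrum that have finitely many answers and must be answered with a constant margin. Either a constant number of linear programs answers the question in both models, or no polynomial-time algorithm answers it in the IC model unless NP = RP. An explicit inequality decides which case holds, and we compute the sharp threshold for the return on a larger budget. For example, when the budget doubles, a gain of at least 99% can be told from a gain of at most 10%. Replacing 10% by 10.2% makes the problem NP-hard under IC. For general monotone submodular functions, even 99% versus 6% takes superpolynomially many value queries.

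CCS Concepts: • **Mathematics of computing** → **Approximation algorithms**; • **Theory of computation** → **Problems, reductions and completeness**

Additional Key Words and Phrases: Influence Spectrum, Maximum Coverage, Linear Programming, Dichotomy

## 1. INTRODUCTION

In Influence Maximization (InfMax), we choose $k$ seed nodes of a network so that the resulting cascade is as large as possible in expectation. Write $OPT(k)$ for the optimal value. Kempe et al. [2003] showed that the greedy algorithm achieves $(1-1/e-\epsilon)OPT(k)$ in the LT and IC models. For IC this factor is optimal unless P = NP [Feige 1998], and it is now attainable in nearly linear time [Seddighin 2026; Zhang 2026].

A planner must also choose $k$. For this purpose Nguyen et al. [2017] introduced the *influence spectrum*, the curve $k\mapsto OPT(k)$ over a range of budgets. Their algorithm LISA approximates all its values within $1-1/e-\epsilon$ at once. But planning decisions depend on how these values relate to each other. The separate guarantees determine $OPT(2k)/OPT(k)$ only within a window of multiplicative width $(e/(e-1))^2>2.5$, whereas this ratio always lies in $[1,2]$.

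In this paper, we study the spectrum as a single object. *Which curves are influence spectra, and which of them can an efficient algorithm tell apart?* The standard tools leave this open for two reasons:

— Submodularity does not make the spectrum concave, since optimal sets of different sizes need not be nested.

— Feige's theorem hides one value of the spectrum. To hide a shape, one must control the optimum at all budgets, in each of the cases to be distinguished.

Our contributions are the following.

— We characterize spectra (Theorem 3.3). Up to scaling and limits, a nondecreasing sequence $0=\pi_0,\pi_1,\dots,\pi_K$ is the start of a spectrum, under LT or under IC, exactly when
$$\frac{\pi_m-\pi_a}{m-a}\ \ge\ \frac{\pi_b-\pi_a}{b}\qquad(0\le a<m<b\le K). \tag{1}$$
Concavity would have $b-a$ in the last denominator.

— We prove a dichotomy (Theorem 4.6). Call two normalized spectra $p,q$ *twins* if, informally,
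$$p'(x)\ge\frac{q(b)-p(x)}{b}\quad\text{and}\quad q'(x)\ge\frac{p(b)-q(x)}{b}\qquad\text{for all }x,b.$$
Under IC, networks whose spectra are close to distinct twins cannot be told apart in polynomial time unless NP = RP. This is the only obstruction. Every fixed task that it does not exclude is solved with a constant margin, under IC and LT, from constantly many values of the coverage linear program (LP).

— For every fixed rational $\rho>1$ and $1<c<\rho$, we find the threshold for $s$ at which telling $OPT(\rho k)\ge c\,OPT(k)$ from $OPT(\rho k)\le s\,OPT(k)$ becomes hard under IC (Theorem 5.1).

— We show that monotonicity and submodularity alone do not achieve this threshold for $\rho=2$ (Theorem 5.2).

These results concern optimal values and do not produce better seed sets. Our NP-hardness results use Turing reductions and are for IC only.

**Related works.** The closest work is that of Rubinstein and Zhao [2022]. They prove that greedy has asymptotically the best worst-case expected approximation ratio under any distribution of budgets. Their hard instances are weighted sums of disjoint copies of Feige's instances, and combining such copies at several scales goes back to Feige et al. [2004]. They measure the quality of the returned sets. We classify questions about the optimal curve, and for these the value-oracle and coverage thresholds differ. Filmus et al. [2024] separated these two settings for maximization when $k$ is half the ground set. Our separation is for estimation, with $k=n^{1/3}$.

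The necessity of (1) is known. Badanidiyuru et al. [2012] use it to obtain a $9/8$-approximation with demand queries, and Bienkowski et al. [2026] use it for incremental maximization. Our contribution is its sufficiency. The rows-and-columns example of Bienkowski et al. is a two-layer case of our construction. The comparison of marginal gains with the LP in Lemma 4.2 goes back to Cornuéjols et al. [1977].

Section 2 defines the problem, and Section 3 characterizes spectra. Section 4 gives the algorithm and the matching hardness result. Section 5 treats the return on a larger budget, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1. Problem Definition

A network $\mathcal G=(V,E,w)$ is a directed graph with $n$ nodes and edge weights in $[0,1]$.

**Diffusion models.** Under IC, each edge is *live* independently, with probability equal to its weight. Under LT, the weights entering each node sum to at most 1. Each node independently makes at most one incoming edge live, with these probabilities.

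The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges. It is monotone and submodular [Kempe et al. 2003]. A random *hyperedge* is the set of nodes that reach a uniformly random node along live edges. It meets $S$ with probability $\mathbb I(S)/n$ [Borgs et al. 2014].

**Spectra.** The spectrum of a set function $f$ with $f(\emptyset)=0$ is $P_f(k)=\max_{|S|\le k}f(S)$, extended to real $k\ge0$ by linear interpolation. Thus $OPT=P_{\mathbb I}$.

An *instance* consists of a network, a largest budget $1\le K\le n$, and a scale $\lambda\ge OPT(K)$, for example $\lambda=n$. Its *normalized spectrum* is $p_{\mathcal G}(x)=OPT(xK)/\lambda$ for $x\in[0,1]$.

*Definition 2.1 (Admissible curves).* Let $\mathcal S$ be the set of nondecreasing $p:[0,1]\to[0,1]$ with $p(0)=0$ and
$$p(a+t)\ \ge\ (1-t/b)\,p(a)+(t/b)\,p(b) \tag{2}$$
whenever $a\ge0$, $0<b\le1$, $0\le t\le b$ and $a+t\le1$.

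Lemma 3.1 will show that $p_{\mathcal G}\in\mathcal S$.

*Definition 2.2 (Twins).* A curve $p$ *keeps up with* a curve $h$ if
$$p(a+t)\ \ge\ e^{-t/b}\,p(a)+(1-e^{-t/b})\,h(b) \tag{3}$$
whenever $a,t\ge0$, $a+t\le1$ and $0<b\le1$. Two curves in $\mathcal S$ are *twins* if each keeps up with the other.

Every $p\in\mathcal S$ is its own twin, by monotonicity, (2) and $1-e^{-t/b}\le\min\{1,t/b\}$.

**Distance between curves.** Let $\mathcal C$ be the set of nondecreasing $h:[0,1]\to[0,2]$ with $h(0)=0$ and $h(x)/x$ nonincreasing. Taking $a=0$ in (2) shows $\mathcal S\subseteq\mathcal C$. Define
$$d(h,\bar h)=\sup_{x}\ x\,|h(x)-\bar h(x)|.$$
Convergence in $d$ means uniform convergence on every range $[\alpha,1]$ with $\alpha>0$.

For $h\in\mathcal C$ and $x<y$,
$$0\le yh(y)-xh(x)\le(y-x)(h(y)+h(x))\le4(y-x).$$
By the Arzelà–Ascoli theorem, $\mathcal C$ and its closed subset $\mathcal S$ are compact. The same bound gives, for $h,\bar h\in\mathcal C$,
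$$d(h,\bar h)\le 2/N+\max_{1\le j\le N}|h(j/N)-\bar h(j/N)|. \tag{4}$$

*Definition 2.3 (Task).* A *task* is a list of closed sets $A_1,\dots,A_r\subseteq\mathcal S$ with $r\ge2$. The set $A_i$ consists of the curves for which answer $i$ is wrong. An algorithm *solves the task with margin* $\epsilon$ if, given any instance and any $\delta>0$, it outputs with probability at least $1-\delta$ an index $i$ with $d(p_{\mathcal G},A_i)>\epsilon$. It is *efficient* if its running time is polynomial in the input size and $1/\delta$.

For example, suppose that we must choose among budgets $x_1K,\dots,x_rK$ with given costs. Then $A_i$ can be the set of curves on which the profit of choice $i$ falls short of the best by at least a given tolerance. The case $r=2$ covers distinguishing between two properties.

### 2.2. Hardness of Max-Coverage

We use Feige's theorem in the following form.

PROPOSITION 2.4 ([Feige 1998]; [Ezra et al. 2024, Proposition 3.2]). *Fix $0<\eta<1/e$. A formula can be mapped in polynomial time to an integer $\kappa$ and a set system in which each set covers a $1/\kappa$ fraction of the universe, such that:*

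— *if the formula is satisfiable, some $\kappa$ sets cover the universe;*

— *otherwise, for every $\beta$, any $\beta\kappa$ sets cover at most a $1-e^{-\beta}+\eta$ fraction.*

The cited statement bounds $\beta$ by an arbitrary constant. This suffices, because the claim is trivial for $\beta\ge\ln(1/\eta)$. We call $\kappa$ the *parameter* of the system. By concavity of $1-e^{-\beta}$, a disjoint union of $j$ copies has the same properties with parameter $j\kappa$.

## 3. CHARACTERIZATION OF INFLUENCE SPECTRA

In this section, we prove that (1) and monotonicity are the only constraints on the shape of a spectrum. The same construction will give our hardness results.

### 3.1. Necessary Conditions

LEMMA 3.1. *The spectrum $P$ of a monotone submodular function $f$ satisfies (2) for all real $a\ge0$, $b>0$ and $0\le t\le b$.*

PROOF. For integers we recall the argument of Badanidiyuru et al. [2012]. Let $X$ and $Y$ be optimal sets for budgets $a$ and $b$, with $Y$ padded by worthless elements to size $b$. For a uniformly random $t$-subset $Z$ of $Y$, submodularity gives
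$$\mathbb E f(X\cup Z)\ge f(X)+(t/b)\,(f(X\cup Y)-f(X)).$$
This implies (2).

For real arguments put $m=a+t$. If $m\ge b$, then (2) follows from monotonicity. Otherwise we need
$$\Psi=b\,(P(m)-P(a))-(m-a)(P(b)-P(a))\ge0\qquad(a\le m\le b).$$
This holds when $a=m$ or $m=b$. Between consecutive integers, $\Psi$ is affine in $b$, affine in $m$ and concave in $a$. So we can move $b$, then $m$, then $a$, without increasing $\Psi$, until $a=m$, or $m=b$, or all three are integers. □

### 3.2. Stacking Set Systems

A *layer* is a set system on a finite universe $U_\ell$, together with a *height* $h_\ell\in[0,1]$. The *stack* of $J$ layers is a coverage function on $[0,1]\times U_1\times\dots\times U_J$, with the uniform probability measure. A set $F$ of layer $\ell$ covers the points $(y,\omega)$ with $y<h_\ell$ and $\omega_\ell\in F$. Let $W^*(k)$ be the largest measure covered by at most $k$ sets.

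LEMMA 3.2. *Order the layers so that $h_1\le\dots\le h_J$.*

*(i) A selection that covers a fraction $u_\ell$ of each $U_\ell$ has value $W_J$, where $W_0=0$ and*
$$W_\ell=(1-u_\ell)W_{\ell-1}+u_\ell h_\ell. \tag{5}$$
*Moreover, $0\le W_{\ell-1}\le h_\ell$.*

*(ii) For every $K$ and $\gamma>0$ there is an IC network with $n\ge K$ and $|OPT(k)/n-W^*(k)|\le\gamma$ for all integers $k\le K$. For fixed $J$, heights and $\gamma$, it can be built in time polynomial in $K$ and the sizes of the layers.*

PROOF. (i) Let $W_\ell$ be the measure covered by the selected sets of the first $\ell$ layers. The region covered by the first $\ell-1$ layers lies below height $h_\ell$ and does not depend on $\omega_\ell$. Conditioning on whether $\omega_\ell$ is covered gives (5).

(ii) Round the heights down to multiples of $1/D$, where $D=\lceil2/\gamma\rceil$. By (5), every value changes by at most $\gamma/2$. Create $M$ *audience* nodes for each of the $D\prod_\ell|U_\ell|$ resulting cells. Create one *source* node for each of the $Q$ sets, with edges of weight 1 to the audience nodes of the cells it covers.

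A seed set influences itself and the audience nodes covered by its sources. Hence $OPT(k)/n$ differs from the optimum of the rounded stack by at most $(Q+K)/M$. Take $M\ge K$ large enough that this is at most $\gamma/2$. □

THEOREM 3.3. *Let $\pi_0=0,\pi_1,\dots,\pi_K$ be real numbers with $\pi_K=1$. The following are equivalent.*

*(a) The sequence is nondecreasing and satisfies (1).*

*(b) Some weighted coverage function $f$ has $P_f(k)=\pi_k$ for all $k\le K$.*

*(c) Some monotone submodular function $f$ has $P_f(k)=\pi_k$ for all $k\le K$.*

*(d) Along some sequence of IC networks, $OPT(k)/OPT(K)\to\pi_k$ for all $k\le K$.*

*(e) The same holds along some sequence of LT networks.*

PROOF. For a nondecreasing sequence, (1) is equivalent to (2) at integer arguments. So each of (b)–(e) implies (a), by Lemma 3.1.

Assume (a). For $b=1,\dots,K$, let layer $b$ consist of the singletons of a $b$-element universe, with height $\pi_b$. Selecting all of layer $k$ gives value $\pi_k$.

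Now select $t_b$ sets from layer $b$, at most $K$ in total. We claim that $W_b\le\pi_{t_1+\dots+t_b}$. With $a=t_1+\dots+t_{b-1}$, induction, (5) and (2) give
$$W_b\le(1-t_b/b)\,\pi_a+(t_b/b)\,\pi_b\le\pi_{a+t_b}.$$
Thus $W^*(k)=\pi_k$. This proves (b) and (c), and Lemma 3.2(ii) gives (d).

For (e), note that $\pi_b\ge b/K>0$ for $b\ge1$. Take disjoint groups $V_1,\dots,V_K$ with $|V_b|=b$, and $M$ audience nodes. Add an edge of weight $1/K$ from each node of $V_K$ to each audience node. For $b\ge2$, add an edge of weight $\pi_{b-1}/((b-1)\pi_b)$ from each node of $V_{b-1}$ to each node of $V_b$. Incoming weights sum to at most 1.

Follow live edges backwards from an audience node. The walk visits $V_K,V_{K-1},\dots$ until it stops, and it reaches $V_b$ with probability $\pi_b$. Given its length, the visited nodes are independent and uniform in their groups. So the walk meets a set $S\subseteq\bigcup_bV_b$ with probability equal to the value of $S$ in the stack above. It follows that
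$$M\pi_k\le OPT(k)\le M\pi_k+K^2+K.$$
Letting $M\to\infty$ proves (e). □

In particular, the set of limiting shapes is convex. Also, the increment $\pi_{k+2}-\pi_{k+1}$ can be $k+1$ times the preceding one, and no more. The upper bound is (1) at $(k,k+1,k+2)$. It is attained by $k$ increments of size $k+2$, followed by increments $1$ and $k+1$.

## 4. A DICHOTOMY FOR QUESTIONS ABOUT THE SPECTRUM

In this section, we present an algorithm that solves every task not obstructed by twins, and we show that the remaining tasks are hard. Like LISA, the algorithm samples hyperedges. It then solves the coverage LP at $N$ budgets, rounds the values, and looks up the answer in a table. The integer $N$ and the finite table depend only on the task.

Given $T$ hyperedges $\mathcal E_1,\dots,\mathcal E_T$ and $0<\gamma\le1/2$, put $w_0=n/((1+\gamma)T)$ and define
$$\tilde f(S)=w_0\,|\{j:\mathcal E_j\cap S\neq\emptyset\}|,\qquad LP(b)=\max_{z\ge0,\ \sum_vz_v\le b}\ w_0\sum_{j}\min\Big\{1,\sum_{v\in\mathcal E_j}z_v\Big\}.$$
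Write $\tilde P=P_{\tilde f}$. The *signature* of a curve $L$ is the vector $(\lfloor NL(j/N)\rfloor)_{j=1}^N$.

**ALGORITHM 1:** LP-Signature

**Input:** An instance $(\mathcal G,K,\lambda)$ and $\delta\in(0,1)$

**Output:** An answer $i\in\{1,\dots,r\}$

1. Set $\gamma=1/(2N)$ and $T=\lceil3n\gamma^{-2}\ln(2^{n+1}/\delta)\rceil$.
2. Sample $T$ hyperedges.
3. Compute $L(x)=LP(xK)/\lambda$ for $x=1/N,2/N,\dots,1$.
4. Return the table entry for the signature of $L$.

**Roadmap.** We first show that any two spectra consistent with the same LP curve are twins (Lemmas 4.1 and 4.2). Compactness then supplies the table (Lemma 4.3). Conversely, we hide any finite family of pairwise twins in one stack (Lemma 4.4). Ruling out even one member of the family would then decide satisfiability (Lemma 4.5).

### 4.1. Guarantees of the Algorithm

LEMMA 4.1. *For any $0<\gamma\le1/2$ and $T=\lceil3n\gamma^{-2}\ln(2^{n+1}/\delta)\rceil$, with probability at least $1-\delta$ we have $(1-2\gamma)OPT\le\tilde P\le OPT$ at all budgets.*

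PROOF. A nonempty set meets a hyperedge with probability at least $1/n$. By the Chernoff bound, its empirical frequency has relative error above $\gamma$ with probability at most $2e^{-\gamma^2T/(3n)}\le\delta2^{-n}$. A union bound gives $(1-2\gamma)\mathbb I\le\tilde f\le\mathbb I$ on all sets. □

LEMMA 4.2. *The function $LP$ is nondecreasing and concave, and $\tilde P\le LP$. For all $a,t\ge0$ and $b>0$,*
$$\tilde P(a+t)\ge e^{-t/b}\tilde P(a)+(1-e^{-t/b})\,LP(b). \tag{6}$$

PROOF. Monotonicity is clear, and concavity follows by averaging feasible solutions. The bound $\tilde P\le LP$ holds at integers, and hence everywhere by concavity.

Let $S$ be optimal for $\tilde f$ at an integer budget $k$, and let $z$ attain $LP(b)$. Separating the hyperedges that meet $S$ from the others gives
$$LP(b)\le\tilde f(S)+\sum_vz_v\big(\tilde f(S\cup\{v\})-\tilde f(S)\big)\le\tilde P(k)+b\big(\tilde P(k+1)-\tilde P(k)\big).$$
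Therefore $b\tilde P'(x)\ge LP(b)-\tilde P(x)$ at every non-integer $x$. So $e^{x/b}(LP(b)-\tilde P(x))$ is nonincreasing, which is (6). □

Say that $L\in\mathcal C$ *fits* $p\in\mathcal S$ if $p\le L$ and $p$ keeps up with $L$. This relation is preserved under limits. If $L$ fits both $p$ and $q$, then $p$ keeps up with $q\le L$ and vice versa, so $p$ and $q$ are twins.

Call a task *obstructed* if there are pairwise twins $p_1\in A_1,\dots,p_r\in A_r$.

LEMMA 4.3. *If a task is not obstructed, there is an $N$ with the following property. Each signature can be assigned an index $i$ such that $d(p,A_i)>2/N$ whenever a curve of $\mathcal C$ with that signature fits $p$.*

PROOF. Suppose not. Then for every $N$ there are curves $L_{N,1},\dots,L_{N,r}$ with a common signature, and curves $p_{N,i}$ fitted by $L_{N,i}$, with $d(p_{N,i},A_i)\le2/N$. By (4), $d(L_{N,i},L_{N,j})\le3/N$.

Pass to a subsequence on which all $2r$ curves converge. The $L_{N,i}$ have a common limit $L$, and $p_{N,i}\to p_i\in A_i$. Since $L$ fits every $p_i$, the task is obstructed, a contradiction. □

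The assignment in Lemma 4.3 is the table of Algorithm 1. This argument gives no explicit bound on $N$. Section 5 gives an explicit rule for the return on a larger budget.

### 4.2. Hardness

LEMMA 4.4. *Fix pairwise twins $p_1,\dots,p_r$ and $\epsilon>0$. Formulas $\varphi_1,\dots,\varphi_r$ can be mapped in polynomial time to an IC instance with $\lambda=n$ such that $d(p_{\mathcal G},p_i)\le\epsilon$ whenever $\varphi_i$ is the only satisfiable formula.*

PROOF. Choose an integer $N\ge\max\{2,4/\epsilon\}$ and put $\eta=1/(rN^2)$. Apply Proposition 2.4 to each formula. By taking disjoint copies, give the $r$ systems a common parameter $\kappa$. Let $K=N\kappa$.

For each $i'\le r$ and $j\le N$, form a layer from $j$ copies of system $i'$, with height $p_{i'}(j/N)$. Its parameter is $bK$, where $b=j/N$. Stack these $rN$ layers.

Suppose that only $\varphi_i$ is satisfiable, and write $p=p_i$. A cover of layer $(i,j)$ shows that $W^*(j\kappa)\ge p(j/N)$.

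For the upper bound, order the layers by height and select at most $K$ sets. Let $a_\ell K$ be the number selected from the first $\ell$ layers. We prove by induction that
$$W_\ell\le p(a_\ell)+\ell\eta.$$
Put $a=a_{\ell-1}$ and $t=a_\ell-a$, and let layer $\ell$ have parameter $bK$. By Lemma 3.2(i), the right side of (5) is affine in $u_\ell$ with slope in $[0,1]$.

*Case 1: the layer comes from $\varphi_i$.* Its height is $p(b)$, and $u_\ell\le t'/b$ for $t'=\min\{t,b\}$. By (2),
$$W_\ell\le(1-t'/b)W_{\ell-1}+(t'/b)\,p(b)\le p(a+t')+(\ell-1)\eta\le p(a+t)+\ell\eta.$$

*Case 2: the layer comes from another formula.* Its height is $q(b)$ for a twin $q$ of $p$, and $u_\ell\le1-e^{-t/b}+\eta$. By (3),
$$W_\ell\le e^{-t/b}W_{\ell-1}+(1-e^{-t/b})\,q(b)+\eta\le p(a+t)+\ell\eta.$$

Thus $|W^*(j\kappa)-p(j/N)|\le1/N$ for all $j\le N$. Apply Lemma 3.2(ii) with $\gamma=1/N$. Then (4) gives $d(p_{\mathcal G},p)\le4/N\le\epsilon$. The number of layers is constant, so the construction takes polynomial time. □

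The next lemma is a standard pruning argument, in the manner of Selman [1979].

LEMMA 4.5. *Fix $r\ge2$. Suppose that an efficient algorithm, given $r$ formulas and $\delta$, outputs an index. Suppose also that, whenever exactly one formula is satisfiable, it avoids that formula's index with probability at least $1-\delta$. Then NP = RP.*

PROOF. Given a formula with $\nu$ variables, keep a list of partial assignments, starting with the empty one. For each variable in turn, replace every member by its two extensions. While the list has at least $r$ members, run the algorithm on $r$ of the restricted formulas and delete the member it names.

Unless the algorithm errs, the last satisfiable member is never deleted. There are at most $r\nu$ calls, so take $\delta=1/(3r\nu)$. Accept if one of the final assignments satisfies the formula. □

THEOREM 4.6 (DICHOTOMY). *Fix a task.*

*(a) If it is not obstructed, Algorithm 1 solves it with a constant margin under both IC and LT, in time polynomial in the input size and $\log(1/\delta)$.*

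*(b) If it is obstructed, no efficient algorithm solves it with any constant margin under IC, even for $\lambda=n$, unless NP = RP.*

PROOF. (a) Assume the event of Lemma 4.1, and let $\tilde p(x)=\tilde P(xK)/\lambda$. Then $\tilde p\in\mathcal S$ by Lemma 3.1, and $d(\tilde p,p_{\mathcal G})\le1/N$.

By (6), $L(1)\le\tilde p(1)/(1-1/e)<2$. So $L\in\mathcal C$, and $L$ fits $\tilde p$ by Lemma 4.2. By Lemma 4.3, the returned index has $d(\tilde p,A_i)>2/N$. Hence $d(p_{\mathcal G},A_i)>1/N$. The algorithm solves $N$ linear programs of polynomial size.

(b) Let $p_i\in A_i$ be pairwise twins. Run an algorithm with margin $\epsilon$ on the instance of Lemma 4.4. If only $\varphi_i$ is satisfiable, then $d(p_{\mathcal G},A_i)\le\epsilon$, so the algorithm avoids $i$ with probability at least $1-\delta$. Apply Lemma 4.5. □

### 4.3. Extension to Numerical Estimates

The dichotomy also determines the best accuracy for every continuous statistic, such as the area under the spectrum or the best profit at a given seed price.

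COROLLARY 4.7. *Fix a continuous $\Phi:\mathcal S\to\mathbb R$ and $\epsilon>0$. Let $\Delta$ be the maximum of $|\Phi(p)-\Phi(q)|$ over twins $p,q$. Under IC and LT, $\Phi(p_{\mathcal G})$ can be efficiently estimated with additive error $\Delta/2+\epsilon$. Under IC, efficient estimation with error $\Delta/2-\epsilon$ is impossible unless NP = RP.*

PROOF. The maximum exists by compactness. Take as answers the points $y$ of a finite grid of spacing at most $\epsilon$ that spans the range of $\Phi$. Let $A_y=\{p:|\Phi(p)-y|\ge\Delta/2+\epsilon\}$.

The values of $\Phi$ on a family of pairwise twins span an interval of length at most $\Delta$. If $y$ is the grid point nearest its midpoint, no member of the family lies in $A_y$. So the task is not obstructed, and Theorem 4.6(a) applies.

Conversely, let twins $p,q$ attain $\Delta$. Compare an estimate of error $\Delta/2-\epsilon$ with a rational number sufficiently close to $(\Phi(p)+\Phi(q))/2$. By continuity, this solves the obstructed task $(\{p\},\{q\})$ with a constant margin. □

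## 5. THE RETURN ON A LARGER BUDGET

In this section, we work out a basic planning question explicitly. Fix a rational $\rho>1$ and constants $1<s<c<\rho$. In the problem Return$(\rho,c,s)$, we are given a network and integer budgets $k$ and $\rho k$. We must decide whether $R=OPT(\rho k)/OPT(k)$ is at least $c$ or at most $s$, given that one of these holds.

### 5.1. The Sharp Threshold

Let $\theta=e^{1/\rho-1}$ and define
$$B(c)=\max\Big\{1,\ \max_{0\le y\le1}\frac{c\,(\rho-1+y)(1-e^{-y})}{\rho-c+cy}\Big\},\qquad s^*(c)=1+(1-\theta)(B(c)-1).$$
Both functions are continuous on $(1,\rho)$. Also $B(c)\le\rho$, since $1-e^{-y}\le y$.

THEOREM 5.1. *If $s<s^*(c)$, then Return$(\rho,c,s)$ is solvable in randomized polynomial time under IC and LT, using two linear programs. If $s>s^*(c)$, it is not solvable in randomized polynomial time under IC unless NP = RP. For $\rho\le2$,*
$$s^*(c)=1+\big(1-e^{1/\rho-1}\big)\max\{0,\ c(1-1/e)-1\}. \tag{7}$$

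PROOF. *Algorithm.* Sample as in Lemma 4.1. Put
$$p(x)=\tilde P(xk)/LP(k),\qquad\tilde R=p(\rho)/p(1),\qquad\Lambda=LP(\rho k)/LP(k).$$
By (6), $p(\rho)\ge\theta p(1)+(1-\theta)\Lambda$. Since $p(1)\le1$,
$$\tilde R\ge1+(1-\theta)(\Lambda-1). \tag{8}$$

Suppose that $\tilde R\ge c'$ for some $c'\in(1,\rho)$. For $y\in[0,1]$, (6) gives $p(y)\ge1-e^{-y}$. Lemma 3.1 with $(a,t,b)=(yk,(1-y)k,\rho k)$ then gives
$$\frac{p(\rho)}{c'}\ge p(1)\ge\frac{\rho-1+y}{\rho}(1-e^{-y})+\frac{1-y}{\rho}\,p(\rho).$$
Solving for $p(\rho)$ and using $\Lambda\ge\max\{1,p(\rho)\}$, we get $\Lambda\ge B(c')$.

If $s<s^*(c)$, choose $c'<c$ and a rational $B'\le B(c')$ with $s':=1+(1-\theta)(B'-1)>s$. Choose $\gamma$ with $(1-2\gamma)c\ge c'$ and $s/(1-2\gamma)<s'$. Answer "$R\ge c$" exactly when $\Lambda\ge B'$.

If $R\ge c$, then $\tilde R\ge c'$, so $\Lambda\ge B'$. If $R\le s$, then $\tilde R<s'$, so $\Lambda<B'$ by (8).

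*Hardness.* If $s>s^*(c)$, choose $c'\in(c,\rho)$ with $s^*(c')<s$, and put $B=B(c')$. From two formulas, build systems with parameters $k$ and $\rho k$, using Proposition 2.4 and disjoint copies. Stack them with heights $1/B$ and $1$, and multiply all values by $B$. A selection then has value $W=(1-u_2)u_1+u_2B$, which is nondecreasing in $u_1$ and $u_2$.

Suppose that only the second formula is satisfiable. Budget $\rho k$ achieves $B$. At budget $k$, with $yk$ sets from the first layer,
$$W\le\frac{\rho-1+y}{\rho}(1-e^{-y})+\frac{1-y}{\rho}B+\eta\le\frac{B}{c'}+\eta,$$
by the definition of $B$.

Suppose that only the first formula is satisfiable. Budget $k$ achieves at least 1. At budget $\rho k$, a selection with $u_1=y$ uses at least $yk$ sets of the first layer, so
$$W\le B-(B-y)e^{y/\rho-1}+B\eta.$$
Since $B\le\rho$, the right side is nondecreasing on $[0,1]$. At $y=1$ it equals $s^*(c')+B\eta$.

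For small enough constants $\eta$ and $\gamma$, the network of Lemma 3.2(ii) therefore has $R\ge c$ in the former case and $R\le s$ in the latter. Apply Lemma 4.5 with $r=2$.

*Closed form.* Let $\psi(y)=(\rho-1+y)(1-e^{-y})$, so that $\psi''(y)=(3-\rho-y)e^{-y}$. For $\rho\le2$, $\psi$ is convex on $[0,1]$, and thus $\psi(y)\le y\rho(1-1/e)$. Also $\rho-c+cy\ge\rho y$. Both bounds are tight at $y=1$, so the inner maximum in $B(c)$ is $c(1-1/e)$. □

For $\rho\le e/(e-1)$, formula (7) gives $s^*=1$. So it is hard under IC to tell whether 58% more budget brings almost 58% more influence or almost none. Table I lists the thresholds for doubling the budget.

Table I: Thresholds for $\rho=2$

| $c$ | $\le e/(e-1)$ | 1.6 | 1.8 | 1.99 | $\to2$ |
|---|---|---|---|---|---|
| $s^*(c)$ | 1 | 1.0045 | 1.0542 | 1.1015 | 1.1040 |

### 5.2. Submodularity Alone Does Not Suffice

The greedy guarantee needs only the values of a monotone submodular function. We show that no method of this generality matches Theorem 5.1. We use the hidden-set technique of Nemhauser and Wolsey [1978].

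THEOREM 5.2. *Fix $\epsilon>0$. Suppose that a randomized algorithm, given a value oracle for a monotone submodular $f$ on $k^3$ elements, distinguishes $P_f(2k)/P_f(k)\ge2-\epsilon$ from $P_f(2k)/P_f(k)\le1.05+\epsilon$ with success probability $2/3$. Then it makes $k^{\Omega(\sqrt k)}$ queries.*

PROOF. *The visible curve.* Let $\sigma=0.05$ and $B=1.31$. Put $H_1(z)=\min\{1+\sigma z,B\}$ and $H_2(z)=B$. We define a concave nondecreasing function $g$ in three pieces.

— On $[0,z_1]$, let $g(z)=0.95(1-e^{-z})+\sigma z$. Here $g+g'=1+\sigma z$ and $g+2g'=1.05+0.95e^{-z}+\sigma z$. The last expression decreases on $[0,2]$, and $z_1\in(1.6,1.7)$ is the point where it equals $B$. Then $\mu=g'(z_1)\in(0.22,0.25)$.

— On $[z_1,z_2]$, let $g(z)=B-2\mu e^{-(z-z_1)/2}$, where $z_2=z_1+2\ln(\mu/\sigma)\in(4.5,5)$. Thus $g'(z_2)=\sigma$ and $g(z_2)=B-2\sigma$.

— After $z_2$, let $g$ rise with slope $\sigma$ until it reaches $B$ at $z_2+2$, and then stay constant.

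Write $g'$ for the right derivative, and let $D_b=H_b-g$ for $b=1,2$. Each $D_b$ is nonincreasing and nonnegative, because $g'\ge\sigma$ before $z_2+2$ and $H_b=g=B$ afterwards.

We claim that $bg'\ge D_b$. For $b=2$, this holds on the first piece by the choice of $z_1$, and with equality on the second. For $b=1$, it holds with equality on the first piece. On the second piece $g+g'$ is concave, equals $1+\sigma z_1$ at $z_1$, and equals $1.26>1+\sigma z_2$ at $z_2$. For both values of $b$, the inequality persists on the third piece, since $g'=\sigma$ until $D_b$ vanishes.

We need two further facts. On $[0,1]$, the function $(1+z)g(z)$ is convex, vanishes at 0, and equals $2-1.9/e<B$ at 1. Also, by concavity, $g(2)\le g(z_1)+(2-z_1)\mu=1+\sigma z_1-(z_1-1)\mu$. Hence
$$(1+z)\,g(z)\le Bz\quad(0\le z\le1),\qquad g(2)<1. \tag{9}$$

*The hidden functions.* Let $t=\lceil\sqrt k\rceil$. For $b\in\{1,2\}$, let $O$ be a uniformly random set of $bk+t$ elements. With $i=|S\cap O|$ and $j=|S\setminus O|$, define
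$$f_b(S)=(1-x)\,g(z)+x\,H_b(z),\qquad x=\frac{\max\{i-t,0\}}{bk},\quad z=\frac{j+\min\{i,t\}}{k}.$$
Note that $x\in[0,1]$ and $z+bx=|S|/k$.

For fixed $i$, the value is nondecreasing and concave in $j$. Increasing $i$ by one adds $g(z+1/k)-g(z)$ if $i<t$, and $D_b(z)/(bk)$ if $i\ge t$. This increment is nonnegative and nonincreasing in $j$. It is also nonincreasing in $i$, since at the junction
$$g(z)-g(z-1/k)\ge g'(z)/k\ge D_b(z)/(bk).$$
All second differences are therefore nonpositive, so $f_b$ is monotone and submodular.

*Their spectra.* For $b=2$, a set of size $k$ has $x=(1-z)/2$, and hence value at most $B/2$ by (9). Any $2k$ elements of $O$ have value at least $(1-t/(2k))B$. So the ratio is at least $2-t/k$.

For $b=1$, any $k$ elements of $O$ have value at least $1-t/k$. A set of size $2k$ has $z=2-x$, and hence value at most $1+\sigma x(2-x)\le1.05$ by (9). So the ratio is at most $1.05/(1-t/k)$.

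*Indistinguishability.* If $|S|\ge9k$, then $z\ge7$ and $f_b(S)=B=g(|S|/k)$. For a fixed smaller set, $f_b(S)=g(|S|/k)$ unless $i>t$. This has probability at most $(9k)^t(3k/k^3)^t=(27/k)^t$.

Fix the algorithm's random bits and consider the queries it makes when every answer is $g(|S|/k)$. A union bound over these queries shows that, with $Q$ queries, its acceptance probabilities on $f_1$ and $f_2$ differ by at most $2Q(27/k)^t$. Hence $Q\ge(k/27)^t/6$ for large $k$. □

## 6. CONCLUSION

We characterized the initial segments of influence spectra, up to scaling and limits, under LT and IC. Assuming NP ≠ RP, we also showed that under IC the coverage LP answers every fixed task that can be answered efficiently with a constant margin. For the return on doubling the budget, it answers questions that polynomially many value queries cannot answer for general monotone submodular functions.

Two questions remain. Our reduction needs a node to be activated by any one of many neighbors, which LT weights do not allow, so we do not know whether twins can be told apart under LT. We also do not know the exact analogue of the twin relation in the value-oracle model.
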